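# Minimax Rates for One-Round Distributed Single-Index Regression under Arbitrary Partitions and Bit Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, the minimax risk of single-index regression when each machine sends a single message of limited length. The number of machines and their sample sizes are unrestricted, and their budgets may differ. Each machine estimates the index locally and transmits polynomial moments over boxes whose shape reflects its uncertainty about the direction. The server adapts to the unknown smoothness $\alpha$ and, given enough bits, attains the centralized squared-error rate $N^{-2\alpha/(2\alpha+1)}$ with no logarithmic loss. With $p$ predictors, $n$ observations per machine and $K=N^{1/(2\alpha+1)}$, the necessary and sufficient budget per machine is $\min\{n,K\max(1,K/\sqrt n)^{p-1}\}$, up to logarithmic factors. A second round lowers this to $\min\{n,K\}$. Thus the single-index structure removes the dimension from the statistical rate, but not from the one-round communication cost.

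**Keywords:** Single-index model, Distributed estimation, Communication constraints, Minimax lower bound, Adaptation

**Mathematics Subject Classification (2020):** 62G08, 62C20, 62R07

## 1 Introduction

Suppose that $N$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$ are stored on $m$ machines, with $n_k$ of them on machine $k$. In the single-index model,

$$Y=F(X)+\varepsilon,\qquad F(x)=f(b^\top x),\qquad \|b\|=1, \tag{1}$$

where both the index $b$ and the link $f$ are unknown. From pooled data, $F$ can be estimated at the univariate squared-error rate $N^{-2\alpha/(2\alpha+1)}$, where $\alpha$ is the smoothness of $f$ (Gaïffas and Lecué, 2007). We ask how much communication this requires.

Jiang and Peng (2023) and Li and Yang (2025) study distributed estimation of the index. The link is treated in the manuscript *Optimal Distributed Nonparametric Regression with a Single Index*, which we cite as ODNR. Its Theorem 4.2 states the univariate rate for a procedure with two uploads and two broadcasts, provided

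$$m\le\min\big\{N^{\frac{2\alpha-1}{4\alpha+2}}\log^{-4}N,\ N^{\frac1{2\alpha+1}}/\log(\#\Lambda)\big\}, \tag{2}$$

where $\Lambda$ is a tuning grid. It gives no lower bound on communication.

For univariate regression, the trade-off between bits and risk has been studied by Zhu and Lafferty (2018), Szabó and van Zanten (2020) and Cai and Wei (2022). Yuan et al. (2025) cover all balanced regimes up to logarithmic factors, and Kal et al. (2025) use a second round to adapt to smoothness. These results do not settle model (1), because a machine must compress its data before it knows which projection matters. For parametric mean estimation, Acharya et al. (2022) show that an unknown support penalizes noninteractive protocols. In (1), the size of the penalty depends on what each machine can learn about $b$ by itself.

Our contribution has three parts. Theorem 4.1 removes condition (2), uses one upload and no broadcast, and gives an adaptive risk bound for every partition and budget vector. Theorem 4.2 matches this bound among all one-round protocols, up to logarithmic factors, and exhibits a phase that is absent from univariate regression. Theorem 4.3 shows that a second round saves a polynomial factor, and describes what happens when no local direction estimator is available.

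Section 2 introduces the quantities that govern the rates. Section 3 constructs the estimator, Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

Fix integers $p\ge2$ and $r\ge1$, and let $\alpha\in[1,r]$. Write $\lambda=\log N$ and $\rho(u,v)=\min(\|u-v\|,\|u+v\|)$. Let $P$ be the law of $X$ and $\|\cdot\|_P$ the $L^2(P)$ norm. Throughout, $N\ge N_0$. The constants $c,C,N_0$ depend only on $p$, $r$ and the constants of Section 4.1, and never on the partition or the budgets.

### 2.1 Protocols

In a *one-round protocol with budgets* $B=(B_1,\dots,B_m)\in[1,\infty)^m$, machine $k$ sends a message $W_k$ with at most $2^{B_k}$ possible values. The message depends on the local data and on independent randomness, which may be shared. The server computes $\widehat F$ from the messages and the shared randomness. All sample sizes and budgets are public.

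### 2.2 Smoothness Classes

Define the local approximation error

$$e_f(t,h)=\min_{\deg\pi\le r}\ \sup_{|u-t|\le h}|f(u)-\pi(u)|.$$

Let $\mathcal F_\alpha(L)$ be the set of $L$-Lipschitz functions $f:\mathbb R\to[-L,L]$ such that

$$\int_i^{i+1}e_f(t,h)^2\,dt\le L^2h^{2\alpha}\qquad(i\in\mathbb Z,\ 0<h\le1). \tag{3}$$

These classes decrease with $\alpha$, and $\mathcal F_1(L)$ is the whole bounded Lipschitz ball. By Taylor's theorem, $\mathcal F_\alpha(L)$ contains a Hölder ball of order $\alpha$. It also contains the $L$-Lipschitz members of a ball of the Sobolev space $H^\alpha(\mathbb R)$, the reproducing kernel space of a Matérn kernel. This follows by integrating over $t$ the standard bound $e_f(t,h)^2\le Ch^{2\alpha-1}|f|^2_{H^\alpha(t-h,t+h)}$ (Dupont and Scott, 1980).

### 2.3 Costs and Critical Resolutions

Consider three costs of describing $n$ observations at resolution $1/K$:

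$$d_0(n,K)=\min\{n,K\},\qquad d_1(n,K)=\min\{n,\ K\max(1,K/\sqrt n)^{p-1}\},\qquad d_\infty(n,K)=\min\{n,K^p\}.$$

They correspond to a known index, a locally estimated index and an unlocated index. For $j\in\{0,1,\infty\}$, put

$$K_j(\alpha,B)=\max\Big\{K\in\mathbb N:\ \sum_{k=1}^m\min\Big(1,\frac{n_k}{K^{2\alpha+1}}\Big)\min\Big(1,\frac{B_k}{d_j(n_k,K)}\Big)\ge1\Big\}. \tag{4}$$

The sum is nonincreasing in $K$ and $\alpha$, and nondecreasing in $B$. Also $1\le K_j(\alpha,B)\le N^{1/(2\alpha+1)}$.

## 3 Distributed Estimation

The constants $C_0,C_1,C_2,C_3$ below are chosen large enough, in that order. The main protocol uses $j=1$.

### 3.1 Local Estimation of the Index

Machine $k$ divides its first $\lfloor n_k/2\rfloor$ observations into $J=\lceil C_0\lambda\rceil$ equal blocks, discarding any remainder. On each block it computes a root-$n$ consistent direction estimate (Assumption 4.3). Following Nemirovski and Yudin (1983), it selects the estimate that is the center of the smallest $\rho$-ball containing more than half of the estimates. It rounds this to a point $u_k$ of a fixed $N^{-1}$-net $\mathcal U$ of the unit sphere, with $|\mathcal U|\le(3N)^p$. If the blocks are empty, $u_k\in\mathcal U$ is arbitrary. The uncertainty radius is

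$$\delta_k=\min\{2,\ C_1\sqrt{\lambda/n_k}\}.$$

### 3.2 Moments over Randomly Retained Boxes

Put $B_k^+=\max(B_k,\lceil\lambda\rceil^p)$. The following steps are performed at each level $\beta\in\{1,1+1/\lambda,1+2/\lambda,\dots\}\cap[1,r]$, with $K=K(\beta):=K_j(\beta,B^+)$.

**Boxes.** Machine $k$ completes $u_k$ to an orthonormal basis by a fixed rule. It tiles $\mathbb R^p$ by boxes with side $1/K$ along $u_k$ and side $1/(1+K\delta_k)$ in the other directions. Only boxes meeting the ball $\{\|x\|\le C_0\lambda\}$ are used. The machine takes

$$t_k=\min\{\lceil n_k/2\rceil,\lfloor K^{2\beta+1}\rfloor\}$$

observations from the second half of its sample.

**Retention.** Let $\mathcal I=\{k:C_0\lambda B_k^+\ge d_j(n_k,K)\}$.

- (a) If $\sum_{k\in\mathcal I}t_k\ge K^{2\beta+1}/4$, set $q_k=1$ on $\mathcal I$ and $q_k=0$ elsewhere.
- (b) Otherwise, set $q_k=0$ on $\mathcal I$ and $q_k=C_0\lambda B_k^+/d_j(n_k,K)$ elsewhere.

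Machine $k$ retains each box independently with probability $q_k$. Write $V=\sum_kt_kq_k$.

**Message.** For each retained box $Q$ containing at least one of its $t_k$ points, the machine sends the label of $Q$ and the sums

$$\sum_{X_i\in Q}X_i^\nu\quad(|\nu|\le2r),\qquad\sum_{X_i\in Q}Y_iX_i^\nu\quad(|\nu|\le r), \tag{5}$$

where $\nu$ is a multi-index. The sums are rounded to multiples of $N^{-C_2}$.

### 3.3 Aggregation and Adaptation

With the weight $\omega$ of Assumption 4.1, give pairs of unit vectors and links the metric

$$\operatorname{dist}((\theta,g),(\theta',g'))=\|\theta-\theta'\|+\|g-g'\|_{L^2(\omega)}.$$

Let $\mathcal G_\beta$ be a smallest $K^{-\beta}$-net contained in $\mathbb S^{p-1}\times\mathcal F_\beta(L)$. For $G=(\theta,g)$, write $G(x)=g(\theta^\top x)$. Call $G\in\mathcal G_\beta$ *admissible* if $\rho(\theta,u_k)\le\delta_k+1/K$ for all $k$.

Put $h=(1+\sqrt p)/K$. For a box $Q$ with center $x_Q$, let $G_Q(x)=\pi(\theta^\top x)$, where $\pi$ attains $e_g(\theta^\top x_Q,h)$. The criterion

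$$\mathcal L(G)=\sum_k\ \sum_{Q\text{ retained by }k}\ \sum_{X_i\in Q}\{G_Q(X_i)^2-2Y_iG_Q(X_i)\}$$

is linear in the sums (5). Let $\widehat{\mathcal L}$ be its value at the rounded sums. An admissible $G$ is *accepted* if

$$\widehat{\mathcal L}(G)\le\min_{G'\text{ admissible}}\widehat{\mathcal L}(G')+C_3VK^{-2\beta}.$$

Let $\mathcal C_\beta$ be the set of pairs in $\mathbb S^{p-1}\times\mathcal F_1(L)$ within distance $K^{-\beta}$ of an accepted pair. The levels are combined by intersection, in the spirit of Lepski (1990).

**Algorithm 1 (One-round single-index regression).**

1. Machine $k$ sends $u_k$ and its labels and sums for all levels. If these do not fit in $B_k\lambda^{4p}$ bits, it sends a failure symbol instead.
2. The server finds the largest level $\beta$ with $\bigcap_{\beta'\le\beta}\mathcal C_{\beta'}\ne\emptyset$ and picks a pair $(\widehat b,\widehat f)$ in this intersection.
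3. It returns $\widehat F(x)=\widehat f(\widehat b^\top x)$. After a failure, or if no such level exists, it returns $0$.

## 4 Theoretical Properties

### 4.1 Regularity Conditions

**Assumption 4.1 (Design and Noise).** For every unit vector $\theta$, the variable $\theta^\top X$ has a density bounded by $\omega(t)=ae^{-|t|/a}$. Moreover, $\mathbb E[e^{u\varepsilon}\mid X]\le e^{\sigma^2u^2/2}$ for all real $u$.

**Assumption 4.2 (Link).** $f\in\mathcal F_\alpha(L)$.

Let $\mathcal A_\alpha$ be the class of all models (1) satisfying these two assumptions. The design law is unknown and needs no lower bound on its density. Fix a subclass $\mathcal P\subset\mathcal A_1$ and put $\mathcal P_\alpha=\mathcal P\cap\mathcal A_\alpha$.

**Assumption 4.3 (Local Direction Estimator).** For each $n$ there is a unit-vector estimator $\widetilde b_n$, based on $n$ observations, with $\Pr\{\rho(\widetilde b_n,b)\le A/\sqrt n\}\ge3/4$ throughout $\mathcal P$.

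This is a uniform version of the root-$n$ consistency that ODNR requires of its dimension reduction estimators. For example, it holds for the class of models in which $\mathbb E[X\mid b^\top X]$ is affine and $|\operatorname{Cov}(b^\top X,Y)|\ge s_0>0$. There, with $\Sigma=\operatorname{Cov}(X)$,

$$\Sigma^{-1}\operatorname{Cov}(X,Y)=b\,\operatorname{Cov}(b^\top X,Y)/(b^\top\Sigma b)$$

(Li and Duan, 1989). Assumption 4.1 bounds the fourth moments and $\|\Sigma^{-1}\|$. Chebyshev's inequality then shows that the normalized least squares slope is a valid $\widetilde b_n$, even if the data are rounded to multiples of $1/n$.

The lower bounds use a small reference family. Fix $f_0\in\mathcal F_r(L/2)$ with $f_0(t)=st$ on $[-1,1]$ and $s>0$; a small multiple of a suitable smooth compactly supported function will do. Let $\mathcal Q_\alpha$ consist of the models in which $X$ is uniform on the unit ball, $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$, $b$ is arbitrary, $f\in\mathcal F_\alpha(L)$, and $f-f_0$ is $(s/2)$-Lipschitz. We take $a$ large enough that $\mathcal Q_\alpha\subset\mathcal A_\alpha$. These links have slope at least $s/2$ on $[-1,1]$, so the example above contains $\mathcal Q_\alpha$ whenever $s_0\le s/(2p+4)$.

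### 4.2 The One-Round Minimax Rate

**Theorem 4.1 (Adaptive Upper Bound).** *Under Assumption 4.3, for every partition and every $B$, Algorithm 1 uses one round with budgets $\lambda^{4p}B$. Simultaneously for all $\alpha\in[1,r]$,*

$$\sup_{\mathcal P_\alpha}\mathbb E\|\widehat F-F\|_P^2\le C\,K_1(\alpha,B)^{-2\alpha}.$$

**Theorem 4.2 (Lower Bound).** *For every partition, every one-round protocol with budgets $B$ satisfies*

$$\sup_{\mathcal Q_\alpha}\mathbb E\|\widehat F-F\|_P^2\ge c\,K_1(\alpha,\lambda^2B)^{-2\alpha}.$$

*This remains true if the server, but not the machines, is given $b$ and all the covariates.*

**Corollary 4.1 (Minimax Risk and Cost of the Centralized Rate).** *Suppose that Assumption 4.3 holds and $\mathcal Q_\alpha\subset\mathcal P$. Put $K_*=\lfloor N^{1/(2\alpha+1)}\rfloor$.*

*(i) If all $B_k\ge\lambda^{4p}$, the one-round minimax risk over $\mathcal P_\alpha$ equals $K_1(\alpha,B)^{-2\alpha}$ up to a power of $\lambda$.*

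*(ii) For every partition, the budgets $\lambda^{4p}d_1(n_k,K_*)$ suffice for risk $CN^{-2\alpha/(2\alpha+1)}$.*

*(iii) Let $n_k=n$ and $B_k=B$ for all $k$. Then risk at most $C'N^{-2\alpha/(2\alpha+1)}$ in one round requires $B\ge c'\lambda^{-2}d_1(n,K_*)$, where $c'>0$ also depends on $C'$.*

For balanced partitions, the cost of the centralized rate therefore has three phases.

| Local sample size | Bits per machine, up to logarithms |
|---|---|
| $n\ge K_*^2$ | $K_*$ |
| $K_*^{2p/(p+1)}\le n\le K_*^2$ | $K_*^p\,n^{-(p-1)/2}$ |
| $n\le K_*^{2p/(p+1)}$ | $n$ |

In the middle phase, machines with fewer observations must send longer messages. In the last phase, sending the raw data is essentially optimal.

**Remark 4.1 (Comparison with ODNR).** Part (ii) allows every $m\le N$. Messages of about $K_*$ bits suffice up to $m\asymp N^{(2\alpha-1)/(2\alpha+1)}$, an exponent twice the first one in (2). The bound holds in expectation and uniformly over the class. The server also holds the final predictor, whereas the predictor in ODNR averages fits that remain on the machines. The assumptions are not strictly nested: we use (3) and a density bound where ODNR uses kernel eigenvalue and quadrature conditions. Both papers assume a Lipschitz link, so taking $\alpha\ge1$ excludes no bounded link considered there.

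**Remark 4.2 (Comparison with univariate rates).** For $n_k=n$ and $B_k=B$, the resolution $K_1(\alpha,B)$ is the integer part of

$$\min\Big\{N^{\frac1{2\alpha+1}},\ mB,\ \max\Big[(mB)^{\frac1{2\alpha+1}},\ \min\Big((NB)^{\frac1{2\alpha+2}},\ \big(NBn^{\frac{p-1}2}\big)^{\frac1{2\alpha+p+1}}\Big)\Big]\Big\}. \tag{6}$$

Deleting the term that involves $p$ gives the univariate rate of Yuan et al. (2025) for $B\gtrsim\log N$. That term produces the new phase, with risk $(NBn^{(p-1)/2})^{-2\alpha/(2\alpha+p+1)}$ up to logarithms.

### 4.3 The Roles of Interaction and of the Direction Estimator

**Theorem 4.3.** *The following hold for every partition and every $B$. Neither protocol uses $\alpha$.*

*(i) Suppose that Assumption 4.3 holds with an estimator that uses the data only after rounding to multiples of $n^{-A}$. Then two uploads with budgets $\lambda^{4p}B$, separated by a broadcast of $C\lambda$ bits, attain risk $CK_0(\alpha,B)^{-2\alpha}$ over $\mathcal P_\alpha$. Conversely, even if all parties know $b$, every one-round protocol with budgets $B$ has risk at least $cK_0(\alpha,\lambda^2B)^{-2\alpha}$ over $\mathcal Q_\alpha$.*

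*(ii) Without Assumption 4.3, one round with budgets $\lambda^{4p}B$ attains risk $CK_\infty(\alpha,B)^{-2\alpha}$ over $\mathcal A_\alpha$. If $\lambda\max_kn_k\le K_\infty(\alpha,B)^{2\alpha+1/2}$, every one-round protocol with budgets $B$ has risk at least $cK_\infty(\alpha,\lambda^2B)^{-2\alpha}$ over $\mathcal A_\alpha$.*

**Remark 4.3 (Polynomial gain from interaction).** Up to logarithms, a second round is as useful as being told $b$. At $n\asymp K_*^{2p/(p+1)}$, it reduces the cost of the centralized rate by the factor $K_*^{(p-1)/(p+1)}$. For instance, take $\alpha=2$ and $p=3$. Condition (2) stops at $m\approx N^{1/5}$, while one round of about $N^{1/5}$ bits suffices up to $m=N^{3/5}$. At $m=N^{7/10}$, one round needs about $N^{3/10}$ bits, and two rounds still need only about $N^{1/5}$.

## 5 Conclusions

One upload suffices for the univariate rate in single-index regression, however the data are divided. Its necessary length is governed by the ratio between a machine's directional uncertainty $n_k^{-1/2}$ and the target resolution $1/K$.

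**Limitations and future directions.** The dimension $p$ is fixed, and the logarithmic factors have not been optimized. The server searches an exponentially large net, so the results concern statistical and communication efficiency; we report no numerical study. We do not treat inference for $b$. Without Assumption 4.3, the minimax rate for local samples larger than those allowed in Theorem 4.3(ii) is not determined here.

## References

J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi. The role of interactivity in structured estimation. arXiv:2203.06870, 2022.

M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, 73, 1967.

M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

T. T. Cai and H. Wei. Distributed nonparametric function estimation: optimal rate of convergence and cost of adaptation. *Ann. Statist.*, 50, 2022.

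E. J. Candès. Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.*, 6, 1999.

E. A. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.*, 19, 2009.

T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 34, 1980.

S. Gaïffas and G. Lecué. Optimal rates and adaptation in the single-index model using aggregation. *Electron. J. Stat.*, 1, 2007.

A. Garg, T. Ma, and H. L. Nguyen. On communication cost of distributed statistical estimation and dimensionality. *NeurIPS*, 2014.

R. Jiang and Y. Peng. A short note on fitting a single-index model with massive data. *Stat. Theory Relat. Fields*, 7, 2023.

N. Kal, B. Szabó, R. Guhaniyogi, N. Pillai, and D. Pati. Adaptive divide and conquer with two rounds of communication. arXiv:2508.17073, 2025.

O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35, 1990.

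K.-C. Li and N. Duan. Regression analysis under link violation. *Ann. Statist.*, 17, 1989.

N. Li and J. Yang. A fast divide-and-conquer strategy for single-index model with massive data. *Comput. Statist.*, 40, 2025.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

ODNR. *Optimal Distributed Nonparametric Regression with a Single Index: Sufficient Dimension Reduction and Cross-Fitted Adaptive Kernel Smoothing*. Manuscript.

M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 164, 1999.

B. Szabó and H. van Zanten. Adaptive distributed methods under communication constraints. *Ann. Statist.*, 48, 2020.

J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8, 2015.

D. Yuan, T. Guo, and Z. Huang. Distributed nonparametric estimation: from sparse to dense samples per terminal. arXiv:2501.07879, 2025.

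Y. Zhu and J. Lafferty. Distributed nonparametric regression under communication constraints. *ICML*, 2018.

## A Technical Proofs

### A.1 Analysis for Given Directions

The first lemma follows the approximation argument of Birman and Solomyak (1967).

**Lemma A.1.** *$\log|\mathcal G_\beta|\le CK$, uniformly in $\beta\in[1,r]$.*

*Proof.* Fix $[i,i+1]$ and $g\in\mathcal F_\beta(L)$. Let $g_l$ be the $L^2$ projection of $g$ onto piecewise polynomials of degree at most $r$ on the dyadic intervals of length $2^{-l}$, and put $g_{-1}=0$. Such an interval lies in $[t-2^{-l},t+2^{-l}]$ for each of its points $t$. Hence (3) gives $\|g-g_l\|_2\le L2^{-l\beta}$.

So $g_l-g_{l-1}$ lies in a ball of radius $C2^{-l\beta}$ in dimension $(r+1)2^l$. For $l\le l_0$, cover this ball at radius $2^{-l_0\beta-(l_0-l)}$. Adding the centers gives a cover of radius $C2^{-l_0\beta}$ and log-cardinality at most $C\sum_{l\le l_0}2^l(1+l_0-l)\le C2^{l_0}$.

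Thus for every $H>0$ there is a $CH^{-\beta}$-cover in $L^2[i,i+1]$ of log-cardinality at most $CH$. For $H<1$, the zero function suffices. Take $H_i=H/(1+|i|)^2$ on $[i,i+1]$. Since $\sum_i(1+|i|)^{4r}\sup_{[i,i+1]}\omega<\infty$, this gives a $CH^{-\beta}$-cover in $L^2(\omega)$ of log-cardinality at most $CH$.

Finally, let $H$ be a large multiple of $K$, move the centers into the class, and take the product with a $K^{-\beta}/2$-net of the sphere. ∎

**Proposition A.1.** *Consider a model in $\mathcal A_\alpha$ and $j\in\{0,1,\infty\}$. Let $u_k\in\mathcal U$ and $\delta_k\in(0,2]$ be deterministic. Suppose that $\rho(u_k,b)\le\delta_k$ and, at every level,*

$$\min\{n_k,K(1+K\delta_k)^{p-1}\}\le C\lambda^{(p-1)/2}d_j(n_k,K). \tag{7}$$

*Then, with probability at least $1-N^{-p-4}$, Algorithm 1 satisfies $\|\widehat F-F\|_P^2\le CK_j(\alpha,B)^{-2\alpha}$.*

*Proof.* Call an event *negligible* if its probability is at most $N^{-p-6}$. We will exclude fewer than $N^2$ such events.

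Since $d_j(n_k,\lceil\lambda\rceil)\le B_k^+$ and $N\ge\lceil\lambda\rceil^{2r+1}$, definition (4) gives $\lambda\le K(\beta)\le N^{1/3}$ at every level. In particular $2h\le1$.

**Step 1: Message length and rounding.** Machine $k$ has at most $C\lambda^pK(1+K\delta_k)^{p-1}$ boxes at each level, and at most $n_k$ of them are nonempty. In both retention cases, $q_kd_j(n_k,K)\le C_0\lambda B_k^+$. By (7), given the data, the number of retained nonempty boxes is binomial with mean at most $CB_k^+\lambda^{(3p+1)/2}$. By Chernoff's inequality, the event that it exceeds six times this bound is negligible. So is the event $\max_i|Y_i|>N$.

Outside these events, each box takes $C\lambda$ bits, and there are at most $C\lambda$ levels. The message length is then at most $CB_k\lambda^{(5p+5)/2}$. This is $o(B_k\lambda^{4p})$ because $p\ge2$, so no machine fails.

The polynomial defining $G_Q$ is bounded by $2L$ on an interval of length at least $1/N$ whose center is $O(\lambda)$. The coefficients of $G_Q$ are therefore at most $N^C$. At most $N$ boxes contribute at each level, so $|\widehat{\mathcal L}-\mathcal L|\le1$ for large $C_2$.

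**Step 2: Coverage.** Fix a level $\beta\le\alpha$. Let $\Omega_k$ be the union of all boxes retained by machine $k$, and put $w=\sum_kt_k\mathbf 1_{\Omega_k}$. Since $t_k\ge\frac12\min(n_k,K^{2\beta+1})$, definition (4) gives

$$\sum_kt_k\min\{1,B_k^+/d_j(n_k,K)\}\ge K^{2\beta+1}/2.$$

Hence $V\ge K^{2\beta+1}/4$ in case (a), and $V\ge C_0\lambda K^{2\beta+1}/4$ in case (b).

Let $\|x\|\le C_0\lambda$. In case (a), $w(x)=V$. In case (b), $w(x)$ is a sum of independent terms in $[0,K^{2\beta+1}]$ with total mean $V$, so

$$\Pr\{|w(x)-V|>V/2\}\le2e^{-C_0\lambda/48}.$$

Also $P(\|X\|>C_0\lambda)\le Ce^{-cC_0\lambda}$. For large $C_0$, Fubini's theorem and Markov's inequality give $P\{x:|w(x)-V|>V/2\}\le1/N$ outside a negligible event. Since $w,V\le N$, every bounded $\phi\ge0$ then satisfies

$$\frac V2\int\phi\,dP-\|\phi\|_\infty\le\int w\phi\,dP\le\frac{3V}2\int\phi\,dP+\|\phi\|_\infty. \tag{8}$$

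**Step 3: Approximation on boxes.** Let $G=(\theta,g)$ be admissible. The component of $\theta$ orthogonal to $u_k$ has norm at most $\delta_k+1/K$. For $x$ in a box $Q$ of machine $k$, therefore,

$$|\theta^\top(x-x_Q)|\le\frac1K+\frac{\sqrt p\,(\delta_k+1/K)}{1+K\delta_k}=h.$$

It follows that $|G_Q(x)-G(x)|\le\bar e(x):=e_g(\theta^\top x,2h)\le L$. This envelope does not depend on $k$. By (3) and Assumption 4.1, $\|\bar e\|_P^2\le CK^{-2\beta}$.

Define

$$D(G)=\sum_kt_k\sum_{Q\text{ retained by }k}\int_Q(G_Q-F)^2\,dP.$$

We have $\frac12(G-F)^2-\bar e^2\le(G_Q-F)^2\le2(G-F)^2+2\bar e^2$ on $Q$. Combining this with (8) and $VK^{-2\beta}\ge K/4$ gives

$$\tfrac14\|G-F\|_P^2-CK^{-2\beta}\le D(G)/V\le3\|G-F\|_P^2+CK^{-2\beta}. \tag{9}$$

**Step 4: Concentration.** Condition on the retained boxes. For each observation used at this level, put $\Delta_i=G_Q(X_i)-F(X_i)$ if $X_i$ lies in a box $Q$ retained by its machine, and $\Delta_i=0$ otherwise. Then $|\Delta_i|\le3L$, $\sum_i\mathbb E\Delta_i^2=D(G)$, and

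$$\mathcal L(G)-\mathcal L_0=\sum_i(\Delta_i^2-2\varepsilon_i\Delta_i),$$

where $\mathcal L_0$ does not depend on $G$. For small $|u|$,

$$\mathbb Ee^{u(\Delta_i^2-2\varepsilon_i\Delta_i)}\le\mathbb Ee^{(u+2\sigma^2u^2)\Delta_i^2}\le e^{(u+Cu^2)\mathbb E\Delta_i^2}.$$

Taking $u$ to be a small constant of either sign gives

$$\Pr\{|\mathcal L(G)-\mathcal L_0-D(G)|>D(G)/2+C\tau\}\le2e^{-\tau}.$$

Let $\tau$ be a large multiple of $K$. By Lemma A.1 and $K\ge\lambda$, the union of these events over admissible $G$ is negligible. Together with (9), this shows that all admissible $G$ satisfy

$$\tfrac18\|G-F\|_P^2-CK^{-2\beta}\le\frac{\widehat{\mathcal L}(G)-\mathcal L_0}V\le5\|G-F\|_P^2+CK^{-2\beta}. \tag{10}$$

**Step 5: Selection of the level.** The links are Lipschitz, so $\|G-G'\|_P\le C\operatorname{dist}(G,G')$. A net point nearest to $(b,f)$ is admissible, because $K^{-\beta}\le1/K$. By (10), it is accepted when $C_3$ is large. Hence $(b,f)\in\mathcal C_\beta$. Again by (10), every member $G$ of $\mathcal C_\beta$ has $\|G-F\|_P^2\le CK(\beta)^{-2\beta}$.

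Let $\beta_*$ be the largest level not exceeding $\alpha$. The true pair belongs to $\mathcal C_\beta$ for all $\beta\le\beta_*$, so the output belongs to $\mathcal C_{\beta_*}$. Finally, $K(\beta_*)\ge K_j(\alpha,B)$ and $\alpha-\beta_*\le1/\lambda$ give $K(\beta_*)^{-2\beta_*}\le e^2K_j(\alpha,B)^{-2\alpha}$. ∎

### A.2 Proof of Theorem 4.1 and of the Upper Bounds in Theorem 4.3

The loss is at most $4L^2$, and $K_j(\alpha,B)^{-2\alpha}\ge1/N$. Events of probability $O(1/N)$ can therefore be ignored.

**Theorem 4.1.** Suppose that the blocks of machine $k$ have size $n'\ge1$, so that $n'\ge n_k/(4J)$. By Hoeffding's inequality, with probability at least $1-e^{-J/8}$, more than half of the block estimates are within $A/\sqrt{n'}$ of $b$. The selected ball then has radius at most $2A/\sqrt{n'}$ and contains one of these estimates. Thus $\rho(u_k,b)\le3A/\sqrt{n'}+1/N$, which implies $\rho(u_k,b)\le\delta_k$. If the blocks are empty, then $\delta_k=2$ for large $C_1$, and the bound is automatic.

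Take a union bound over machines and condition on the first halves of all samples. Condition (7) holds with $j=1$, so Proposition A.1 applies.

**Theorem 4.3(ii).** Apply Proposition A.1 with $j=\infty$, arbitrary $u_k$ and $\delta_k=2$.

**Theorem 4.3(i).** Use $j=0$ and put $\bar K=K_0(1,B^+)$, the largest resolution over all levels. If some $n_k\ge\bar K^2$, that machine sends its direction $u=u_k$ from Section 3.1.

Otherwise $n_k/d_0(n_k,\bar K)\le\bar K$ for all $k$, and (4) gives

$$\bar K^3\le\sum_kn_k\min\{1,B_k^+/d_0(n_k,\bar K)\}\le\bar K\sum_k\min(n_k,B_k^+).$$

Machine $k$ then sends $\min(n_k,\lceil B_k^+\rceil)$ rounded observations. This fits its budget unless some coordinate exceeds $N$ in absolute value, a negligible event on which it reports failure. The server holds at least $\bar K^2$ observations and computes $u\in\mathcal U$ from them as in Section 3.1.

In both cases, $\rho(u,b)\le\delta:=\min\{2,C_1\sqrt\lambda/\bar K\}$ with probability $1-O(1/N)$. The server broadcasts $u$, and Algorithm 1 runs with $u_k=u$ and $\delta_k=\delta$. Condition (7) holds with $j=0$.

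Since $u$ depends on the data, draw the retention variables in advance for each point of $\mathcal U$, and apply Proposition A.1 to every such point within $\delta$ of $b$. The total failure probability is at most $(3N)^pN^{-p-4}$. ∎

### A.3 Three Lemmas for the Lower Bounds

Information is measured in nats. The first lemma is a strong data processing inequality of the kind used by Garg et al. (2014) and Braverman et al. (2016).

**Lemma A.2.** *Let $Z$ be uniform on $\{\pm1\}^K$, and let $T_l=\kappa_lZ_l+\xi_l$ with independent standard normal $\xi_l$. If $Z\to T\to W$ is a Markov chain and $\kappa=\max_l|\kappa_l|$, then $I(Z;W)\le8\kappa^2I(T;W)$.*

*Proof.* By data processing, we may assume $8\kappa^2<1$. The variable $M_l=\mathbb E[Z_l\mid T_l]=\tanh(\kappa_lT_l)$ is symmetric, and

$$\mathbb Ee^{uM_l}\le\mathbb E\cosh(u\kappa_lT_l)\le e^{u^2\kappa^2}.$$

Condition on $Z_{-l}$. The variational formula for relative entropy gives

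$$(\mathbb E[Z_l\mid W])^2=(\mathbb E[M_l\mid W])^2\le4\kappa^2\,\mathrm{KL}(P_{T_l\mid W}\|P_{T_l}).$$

The left side is the $\chi^2$ divergence of $P_{Z_l\mid W}$ from $P_{Z_l}$, which dominates the relative entropy. Averaging,

$$I(Z_l;W\mid Z_{-l})\le4\kappa^2I(T_l;W\mid Z_{-l})=4\kappa^2\{I(Z_l;W\mid Z_{-l})+I(T_l;W\mid Z)\}.$$

The $Z_l$ are independent, and the $T_l$ are independent given $Z$. Hence

$$I(Z;W)\le\sum_lI(Z_l;W\mid Z_{-l})\le8\kappa^2\sum_lI(T_l;W\mid Z)\le8\kappa^2I(T;W\mid Z)\le8\kappa^2I(T;W).\qquad∎$$

The second lemma is a form of the entropic Brascamp–Lieb inequality (see Carlen and Cordero-Erausquin, 2009). We include the semigroup proof.

**Lemma A.3.** *Let $\xi\sim\mathcal N(0,I_n)$, and let $W$ be a randomized function of $\xi$ with at most $2^B$ values. For any family of orthogonal projections $\Pi_\theta$ and any distribution of $\theta$,*

$$\mathbb E_\theta I(\Pi_\theta\xi;W)\le\|\mathbb E_\theta\Pi_\theta\|\,B.$$

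*Proof.* Fix a value $w$ of positive probability. Let $g$ be the bounded density of the law of $\xi$ given $W=w$, relative to the law of $\xi$. Let $g_t$ be its Ornstein–Uhlenbeck evolution. De Bruijn's identity states that

$$\mathbb E[g\log g]=\int_0^\infty\mathbb E\frac{\|\nabla g_t\|^2}{g_t}\,dt.$$

The density $g^\Pi=\mathbb E[g\mid\Pi\xi]$ evolves into $\mathbb E[g_t\mid\Pi\xi]$, whose gradient is $\mathbb E[\Pi\nabla g_t\mid\Pi\xi]$. The same identity and the conditional Cauchy–Schwarz inequality give

$$\mathbb E[g^\Pi\log g^\Pi]\le\int_0^\infty\mathbb E\frac{\|\Pi\nabla g_t\|^2}{g_t}\,dt.$$

Average over $\theta$ and then over $w$. The result is at most $\|\mathbb E_\theta\Pi_\theta\|\,I(\xi;W)$, and $I(\xi;W)\le B$. ∎

Fix a nonzero $\chi\in C_c^\infty(0,1)$ such that $\psi=\chi^{(p)}$ satisfies $|\psi|\le1$. Put $\psi_l(t)=\psi(2Kt-l+1)$ for $l=1,\dots,K$. These functions have disjoint supports in $(0,1/2)$. For independent $X_1,\dots,X_n$ uniform on the unit ball, let

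$$v_l(\theta)=(\psi_l(\theta^\top X_i))_{i\le n}\in\mathbb R^n.$$

For each $\theta$ these vectors are orthogonal. The next lemma limits their overlap across directions. It combines a ridgelet-type bound (Candès, 1999) with the symmetrization argument of Rudelson (1999).

**Lemma A.4.** *Let $\theta$ be uniform on a set $\Theta\subset\mathbb S^{p-1}$ of normalized measure $|\Theta|>0$. Put $H=\mathbb E_\theta\sum_lv_l(\theta)v_l(\theta)^\top$. Then*

$$\mathbb E\|H\|\le C\{nK^{-p}/|\Theta|+\log(2n)\}.$$

*Proof.* Split $u\in L^2(\mathbb R)$ into its parts $u_{\rm lo}$ and $u_{\rm hi}$ with frequencies below and above $K$. Bessel's inequality gives $\sum_l\langle\psi_l,u_{\rm hi}\rangle^2\le CK^{-1}\|u_{\rm hi}\|_2^2$. After $p$ integrations by parts, it also gives $\sum_l\langle\psi_l,u_{\rm lo}\rangle^2\le CK^{-1-2p}\|u_{\rm lo}^{(p)}\|_2^2$. Together,

$$\sum_l\langle\psi_l,u\rangle^2\le CK^{-p}\int|\tau|^{p-1}|\widehat u(\tau)|^2\,d\tau.$$

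Let $\phi\in L^2(\mathbb R^p)$ be supported in the unit ball, and take $u(t)=\int_{\theta^\top x=t}\phi$. Then $\widehat u(\tau)=\widehat\phi(\tau\theta)$. Enlarging $\Theta$ to the whole sphere and using polar coordinates and Plancherel's theorem,

$$\mathbb E_\theta\sum_l\Big(\int\phi(x)\psi_l(\theta^\top x)\,dP(x)\Big)^2\le\frac{C}{K^p|\Theta|}\|\phi\|_P^2. \tag{11}$$

Now $H$ is the Gram matrix of the independent vectors $\zeta_i=(\psi_l(\theta^\top X_i))_{\theta,l}\in L^2(\Theta;\mathbb R^K)$, where $\Theta$ carries its uniform probability measure. So $\|H\|=\|\sum_i\zeta_i\otimes\zeta_i\|$. We have $\|\zeta_i\|\le1$, and (11) says that $\|\mathbb E\,\zeta_1\otimes\zeta_1\|\le CK^{-p}/|\Theta|$.

For symmetric matrices $A_i$ of size at most $n$ and independent random signs $\epsilon_i$,

$$\mathbb E\Big\|\sum_i\epsilon_iA_i\Big\|\le\Big\{2\log(2n)\Big\|\sum_iA_i^2\Big\|\Big\}^{1/2}$$

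(Tropp, 2015, Theorem 4.1.1). Symmetrize and apply this to $A_i=\zeta_i\otimes\zeta_i$ on the span of the $\zeta_i$. Since $A_i^2\preceq A_i$,

$$\mathbb E\|H\|\le CnK^{-p}/|\Theta|+2\{2\log(2n)\,\mathbb E\|H\|\}^{1/2}.$$

Solving for $\mathbb E\|H\|$ proves the claim. ∎

### A.4 Proof of Theorem 4.2 and of the Lower Bounds in Theorem 4.3

We treat $j=1$ (Theorem 4.2), $j=0$ (known index) and $j=\infty$ together. For $j=\infty$, replace $f_0$ and $s$ by zero. By rescaling $Y$, assume $\sigma^2=2$. We condition throughout on the shared randomness.

**Step 1: The prior.** Put

$$K^\circ=K_j(\alpha,\lambda^2B)+1,\qquad K=MK^\circ,\qquad\gamma=c_0K^{-\alpha}.$$

Here $c_0$ is a small constant, and the integer $M$ is chosen in Step 6. The constants before that choice do not depend on $M$, provided $N$ is large enough that $K\le N$.

Take $b=\theta$ uniform on the sphere, and $Z$ independent and uniform on $\{\pm1\}^K$. Let

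$$f=f_0+g_Z,\qquad g_Z=\gamma\sum_lZ_l\psi_l.$$

Hiding a hypercube at an unknown location parallels the block-sparse prior of Acharya et al. (2022). The function $g_Z$ is bounded by $\gamma$ and is $C\gamma K$-Lipschitz. Also $e_{g_Z}(t,h)\le C\gamma\min\{1,(Kh)^r\}\le Cc_0h^\alpha$. Since $\alpha\ge1$, a small $c_0$ puts all these models in the required class.

**Step 2: Separating the linear signal.** Consider a machine with $n$ observations, budget $B$ and design matrix $\mathbf X$. Its response vector has the law of $Y'+Y''$, where

$$Y'=s\mathbf X\theta+\xi',\qquad Y''=\gamma\sum_lZ_lv_l(\theta)+\xi,$$

and $\xi',\xi$ are independent $\mathcal N(0,I_n)$. Reveal $\theta$ and every machine's $(\mathbf X,Y')$ to the server. These variables are jointly independent of $Z$. Given them and $Z$, the messages are independent. If $\mathcal O$ denotes everything the server sees, then

$$I(Z;\mathcal O)\le\sum_kI_k,\qquad I_k=I(Z;W_k\mid\theta,\mathbf X_k,Y_k').$$

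In Steps 3–5 we fix $k$, abbreviate $n_k,B_k,W_k$ to $n,B,W$, and prove

$$I_k\le C\gamma^2n\min\{1,\lambda^2B/d_j(n,K)\}. \tag{12}$$

**Step 3: A bound for each direction.** Let $\iota(\theta,\mathbf X,y')$ be the information between $Z$ and $W$ at fixed values of the revealed variables, so that $I_k=\mathbb E\iota$. Put $\kappa_l=\gamma\|v_l\|$ and $T_l=\langle Y'',v_l\rangle/\|v_l\|$. If $v_l=0$, let $T_l$ be an independent standard normal variable.

Lemma A.2 applies and gives $\iota\le8B\max_l\kappa_l^2$. Also

$$\iota\le I(Z;T)\le\tfrac12\sum_l\kappa_l^2\le\gamma^2n/2,$$

which is the first bound in (12).

The quantity $\|v_l\|^2$ is a sum of $n$ independent variables in $[0,1]$ with mean $\mu_l=\mathbb E\psi_l(\theta^\top X)^2\asymp1/K$. Thus $\mathbb Ee^{\|v_l\|^2}\le e^{Cn/K}$, and $\mathbb E\max_l\|v_l\|^2\le C(n/K+\lambda)$. Consequently,

$$I_k\le C\gamma^2(n/K+\lambda)B.$$

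This holds even if the machine knows $\theta$. Since $d_j\le n$, it proves (12) when $j=0$, when $n\le K\lambda^2$, and when $j=1$ and $n\ge K^2$.

In the remaining cases,

$$n>K\lambda^2\qquad\text{and}\qquad n\lambda\le K^{2\alpha+1/2}. \tag{13}$$

For $j=\infty$, the second inequality follows from the hypothesis. For $j=1$, it follows from $K\lambda^2<n<K^2$, which gives $n\lambda<K^{5/2}$.

**Step 4: Change of measure.** Let $\mathcal E=\mathcal E(\theta,\mathbf X)$ be the event that $n\mu_l/2\le\|v_l\|^2\le2n\mu_l$ for all $l$. By Chernoff's inequality and (13), $\Pr(\mathcal E^c)\le2Ke^{-c\lambda^2}\le1/N$. Since $\iota\le8\gamma^2nB$, the event $\mathcal E^c$ contributes at most $8\gamma^2B$ to $I_k$.

Fix $(\theta,\mathbf X,y')$ with $\mathcal E$ true. Let $\Pi_\theta$ be the projection onto the span of the $v_l(\theta)$. Use the subscript $0$ for the law under which $Y''=\xi$. The channel from $T$ to $W$ is the same under both laws, because $(I-\Pi_\theta)Y''$ has the same distribution and is independent of $T$. The likelihood ratio of $T$ is

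$$R=\prod_le^{-\kappa_l^2/2}\cosh(\kappa_lT_l)\le\exp\Big\{\tfrac12\sum_l\kappa_l^2(T_l^2-1)\Big\}.$$

By (13), for small $c_0$,

$$\lambda^2\sum_l\kappa_l^4\le Cc_0^4\lambda^2n^2K^{-4\alpha-1}\le1/4.$$

Using $-x-\log(1-x)\le x^2$ at $x=\lambda\kappa_l^2\le1/2$, we obtain $\mathbb E_0R^\lambda\le e^{1/8}$. Therefore

$$\Pr(R>e)=\mathbb E_0[R\mathbf 1_{R>e}]\le e^{1-\lambda}\mathbb E_0R^\lambda\le4/N.$$

Let $\nu_0$ be the law of $W$ under $\Pr_0$. Let $\nu$ be its mixture with the uniform law on messages, the latter having weight $1/N$. Then

$$\mathrm{KL}(P_{W\mid T}\|\nu)\le\min\{\mathrm{KL}(P_{W\mid T}\|\nu_0)+2/N,\ B+\lambda\}.$$

Split the bound $I(T;W)\le\mathbb E\,\mathrm{KL}(P_{W\mid T}\|\nu)$ according to whether $R\le e$. This gives $I(T;W)\le eI_0(\Pi_\theta\xi;W)+CB\lambda/N$. By Lemma A.2, on $\mathcal E$,

$$\iota\le C\gamma^2\frac nK\Big\{I_0(\Pi_\theta\xi;W)+\frac{B\lambda}N\Big\}. \tag{14}$$

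**Step 5: Averaging over directions that the machine cannot distinguish.** Put $\delta=n^{-1/2}$ for $j=1$, and $\delta=1$ for $j=\infty$. Partition the sphere into the Voronoi cells of a maximal $\delta$-separated set. Each cell $\Theta$ lies within $\delta$ of its center $\theta_0$ and has $|\Theta|\ge c\delta^{p-1}$. Condition on $\theta\in\Theta$, and let $\mathbb E_\theta$ denote the uniform average over $\Theta$.

For fixed $(\mathbf X,y')$, the joint law of $(\xi,W)$ under $\Pr_0$ does not depend on $\theta$. This is where we use that the machine encodes without knowing the index. Moreover, with $H$ as in Lemma A.4,

$$\mathbb E_\theta[\mathbf 1_{\mathcal E}\Pi_\theta]\preceq C(K/n)H.$$

Apply Lemma A.3 to the projections $\mathbf 1_{\mathcal E}\Pi_\theta$. With (14), this yields

$$\sup_{y'}\mathbb E_\theta[\mathbf 1_{\mathcal E}\,\iota(\theta,\mathbf X,y')]\le C\gamma^2B(\|H\|+\lambda). \tag{15}$$

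It remains to integrate over $Y'$, whose density $\varphi_\theta$ given $(\theta,\mathbf X)$ depends on $\theta$. For $\theta\in\Theta$, we have $\|s\mathbf X(\theta-\theta_0)\|\le s$ in both cases. Let $\Pi_{\mathbf X}$ be the projection onto the column space of $\mathbf X$. Then

$$\varphi_\theta(y')\le\varphi_{\theta_0}(y')\exp\{s\|\Pi_{\mathbf X}(y'-s\mathbf X\theta_0)\|\}.$$

The right side does not depend on $\theta$. Its integral is at most $C$, because $\Pi_{\mathbf X}$ has rank at most $p$.

Integrate (15) against this envelope, apply Lemma A.4, and average over the cells. Adding the contribution of $\mathcal E^c$,

$$I_k\le C\gamma^2B\{nK^{-p}\delta^{1-p}+\lambda\}\le C\gamma^2n\lambda B/d_j(n,K),$$

since $d_j(n,K)=\min\{n,K^p\delta^{p-1}\}$ in the cases under consideration. This completes the proof of (12).

**Step 6: From information to risk.** Let $\phi_k$ be the $k$th summand of (4) at resolution $K^\circ$ and budgets $\lambda^2B$. By the definition of $K^\circ$, $\sum_k\phi_k<1$.

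If $n_k\le(K^\circ)^{2\alpha+1}$, then (12) and $K\ge K^\circ$ give $I_k\le CK^\circ\phi_k$. Otherwise $j\in\{0,1\}$ and $d_j(n_k,K^\circ)=K^\circ$. In that case $\phi_k<1$ forces $\phi_k=\lambda^2B_k/K^\circ$, so $I_k\le B_k\le K^\circ\phi_k$. Hence $I(Z;\mathcal O)\le CK^\circ\le K/4$ for large $M$.

Define

$$\widehat Z_l=\frac1{\gamma\mu_l}\int\{\widehat F(x)-s\theta^\top x\}\psi_l(\theta^\top x)\,dP(x).$$

Bessel's inequality gives $\|\widehat F-F\|_P^2\ge c\gamma^2K^{-1}\sum_l(\widehat Z_l-Z_l)^2$. Pinsker's inequality gives

$$\mathbb E(\widehat Z_l-Z_l)^2\ge1-\mathbb E(\mathbb E[Z_l\mid\mathcal O])^2\ge1-2I(Z_l;\mathcal O).$$

Since $\sum_lI(Z_l;\mathcal O)\le I(Z;\mathcal O)\le K/4$, the Bayes risk is at least $c\gamma^2$. As $K\le2MK_j(\alpha,\lambda^2B)$, all three lower bounds follow. ∎

### A.5 Proof of Corollary 4.1 and of Formula (6)

**(i)** By Theorems 4.1 and 4.2, it suffices to show that $K_1(\alpha,\tau B)\le2\tau K_1(\alpha,B)$ for integers $\tau\ge1$. Put $K'=K_1(\alpha,B)+1$, so that the sum in (4) at $(K',B)$ is below one. Replace $(K',B)$ by $(\tau K',\tau B)$.

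If $n_k\le(K')^{2\alpha+1}$, the first factor of the $k$th summand falls by $\tau^{2\alpha+1}$ and the second grows by at most $\tau$. Otherwise the old summand equals $B_k/K'$. The new one is at most $\tau B_k/(\tau K')$, because $d_1\ge d_0$ and $\min(1,n/K^{2\alpha+1})\le d_0(n,K)/K$. So the sum stays below one, and $K_1(\alpha,\tau B)<\tau K'$.

**(ii)** For $B_k=d_1(n_k,K_*)$, the sum in (4) at $K_*$ is at least $\min(1,N/K_*^{2\alpha+1})=1$. Apply Theorem 4.1.

**(iii)** Put $K=K_1(\alpha,\lambda^2B)\le K_*$. Theorem 4.2 gives $K\ge c''N^{1/(2\alpha+1)}$, with $c''$ depending on $C'$. Definition (4) gives $\lambda^2B\ge d_1(n,K)K^{2\alpha+1}/N$. The claim follows from $d_1(n,K)\ge(K/K_*)^pd_1(n,K_*)$.

**Formula (6).** In the balanced case, the inequality in (4) is equivalent to the pair

$$N\min\{1,B/d_1(n,K)\}\ge K^{2\alpha+1},\qquad mB\ge d_1(n,K).$$

If $n>K^{2\alpha+1}$, the second reads $mB\ge K$. If $n\le K^{2\alpha+1}$, the first implies both the second and $mB\ge K$. So the second may always be replaced by $mB\ge K$. Substituting

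$$1/d_1(n,K)=\max\{1/n,\ \min(1/K,\ n^{(p-1)/2}K^{-p})\}$$

into the first gives (6). ∎
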